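# WHEN CONSISTENCY IS IDENTIFICATION: CONTINUOUS LATENT ACTIONS IN CONTROL-AFFINE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite system, a latent-action model can fit every repeated-command trajectory, satisfy every group axiom, and still reuse its actions incorrectly. We determine when this can happen for continuous actions. We consider smooth, deterministic, fully observed, connected control-affine systems whose commands are drawn independently of the state and held briefly. Models have the same form and action dimension.

We prove that a Lie algebra guarantees recovery of the true actions, for every exactly fitting model whose actions generate it, if and only if it has no compact simple quotient. This covers translations, planar motion and all solvable groups. On compact state spaces the guarantee extends to unknown state-dependent policies that explore an open set of commands at each state, provided the algebra includes the drift. When the codes span the algebra, we classify all failures. Each one exchanges left and right multiplication on a compact factor, and one generic re-execution trial resolves it.

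For models that reconstruct the observed velocities and whose brackets stay in the span of their actions, we also bound reuse error without observing any reuse. The bound uses the model's consistency, persistence and whitening errors, together with a Poincaré constant. For additive models it is explicit and its exponents are optimal.

## 1 INTRODUCTION

Latent-action models infer controls from video that carries no action labels (Schmidt & Jiang, 2024; Bruce et al., 2024). Recent models use continuous codes (Gao et al., 2025; Garrido et al., 2026), and several train these codes to compose algebraically (Wei et al., 2026; Tang et al., 2026). The hope is that a code which composes correctly will mean the same command in every state.

Anonymous (2026) shows that this hope fails in finite systems, even when the data hold each command fixed over many steps. Their leading example confuses left with right multiplication in a group. The ambiguity can be far larger: for the commutative group $\mathbb Z_2^4$, there are 64,864,800 composition-closed families that explain the same trajectories. Their remedy is to re-execute commands in the environment, and they leave continuous states open.

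Re-execution is unavailable to a learner who has only video. It therefore matters whether physical control systems share this ambiguity, and whether a learner can tell from the video that they do not.

We answer both questions for control-affine systems. An exact fit differs from the truth by a state-dependent rotation of the codes, and the derivative of this rotation is an alternating three-form. The model's own brackets then force this form to vanish, or confine it to a short list. For models whose codes span a Lie algebra, **left versus right is the only ambiguity**.

**Contributions.** All results use the observation model of Section 2. First, we show that closure guarantees identification exactly for Lie algebras without a compact simple quotient, and we extend the guarantee to unknown policies under compactness or boundedness conditions (Section 3.2). Second, when the codes span the algebra, we list every system compatible with an exact fit (Section 3.3). Third, for the approximate fits defined in Section 4, we bound reuse error by quantities that need no outcome at the reuse state. For whitened models, we show that such a bound exists exactly when the list has one member.

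## 2 Observations, models and recovery

**States and commands.** Let $S$ be a connected smooth manifold, such as an open workspace or a manifold of images. A *system* $H=(X_0;X_1,\dots,X_m)$ consists of smooth vector fields and moves by

$$\dot x=X_0(x)+X_a(x),\qquad X_a=\sum_{i=1}^m a_iX_i,\qquad a\in\mathbb R^m. \tag{1}$$

The subscript $0$ always denotes the drift. The fields $X_1,\dots,X_m$ are linearly independent at every state, and $m$ may be smaller than $\dim S$.

We call $H$ *connected* if any two states are joined by finitely many arcs of $X_0,\dots,X_m$, followed in either direction. A function annihilated by all these fields is then constant.

**Persistence data.** A run starts at $x$, draws a hidden command from a law $\mu$, and holds it. For each $x$, the learner observes the law of the initial velocity and acceleration, which arbitrarily short runs determine. Appendix B treats three frames at a fixed frame rate.

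Except in Theorem 3.4, $\mu$ does not depend on $x$. It has finite second moments, and its support has nonempty interior. An affine change of commands gives it mean zero and identity covariance, and we assume this normalization.

**Latent-action model.** A model $K=(Y_0;Y_1,\dots,Y_m)$ is a system of the same form. Its codes $c$ follow a prior $\nu$ that satisfies the same conditions as $\mu$. It is an *exact fit* if it produces the same persistence data as $H$. We write $D_i$ and $D_c$ for differentiation along $Y_i$ and $Y_c$.

**Closure.** The model is *closed with algebra* $\mathfrak g$ if $Y_1,\dots,Y_m$ generate a finite-dimensional Lie algebra isomorphic to $\mathfrak g$. Its actions then compose within a local Lie group. It is *regular* if the codes span this algebra:

$$[Y_b,Y_c]=Y_{[b,c]}\qquad\text{for a Lie bracket on }\mathfrak g=\mathbb R^m. \tag{2}$$

*Additive* models have the zero bracket. These conditions concern the model alone and leave its drift unrestricted.

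**Recovery criterion.** The model *identifies* $H$ if one fixed invertible affine map $c\mapsto a$ satisfies $Y_0+Y_c=X_0+X_a$ at every state.

## 3 What closure identifies

This section describes the ambiguity that persistence leaves, and then determines how much of it is compatible with closure.

### 3.1 The ambiguity left by persistence

**Proposition 3.1** (Exact fits differ by a three-form)**.** *A model $K$ is an exact fit if and only if $Y_0=X_0$ and $Y_c=X_{Uc}$ for a smooth map $U\colon S\to O(m)$ that carries $\nu$ to $\mu$ at every state and satisfies*

$$D_0U=0,\qquad (D_cU)c=0\quad\text{for all }c. \tag{3}$$

*In that case runs of every length have the same law, and $T(b,c,d)=\langle U^{-1}(D_bU)c,d\rangle$ is alternating in its three arguments. If $H$ is connected, $K$ identifies $H$ exactly when $T=0$.*

Intuitively, $U(x)$ is the dictionary from codes to commands at $x$. While a code is held, its own meaning cannot change, but the other codes may rotate around it. We write $T(b,c)=U^{-1}(D_bU)c$ for this rate of rotation.

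### 3.2 Which groups guarantee identification

A *compact simple quotient* of $\mathfrak g$ is a quotient isomorphic to the Lie algebra of a compact simple nonabelian group, such as $\mathfrak{so}(3)$.

**Theorem 3.2** (When consistency is identification)**.** *For a nonzero finite-dimensional real Lie algebra $\mathfrak g$, the following are equivalent.*

1. *$\mathfrak g$ has no compact simple quotient.*
2. *For every connected system $H$, every exact fit that is closed with algebra $\mathfrak g$ identifies $H$.*

The true system is not assumed to be closed or to have any symmetry. The learner checks the algebraic condition on the model. It holds for translations, for planar rigid motions, for every solvable algebra, and for the full linear and affine algebras. The codes need only generate $\mathfrak g$, so nonholonomic systems are included.

The proof shows that the entries of $U$ generate a finite-dimensional representation of $\mathfrak g$. Because $U$ is orthogonal, this representation is bounded. Without a compact simple quotient it is therefore commutative, and Equation 3 then makes it trivial (Appendix A.2).

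**Corollary 3.3** (Mechanical systems)**.** *Suppose $H$ is connected and $X_1,\dots,X_m$ commute. Then every exact fit identifies $H$. This includes every connected system $\ddot q=f(q,\dot q)+B(q)a$ with $B$ of full column rank and state $(q,\dot q)$.*

Demonstrators usually choose commands according to the state. The next result allows this.

**Theorem 3.4** (Unknown policies)**.** *Let $H$ be connected, with commands drawn from arbitrary laws $\mu_x$ whose supports have nonempty interior. Let $K$, with code laws $\nu_x$, produce the same persistence data. Suppose $Y_0,Y_1,\dots,Y_m$ generate a finite-dimensional Lie algebra with no compact simple quotient. Then $K$ identifies $H$ under either of the following conditions.*

1. *$S$ is compact.*
2. *The flows of $Y_0,\dots,Y_m$ exist for all time, $\mu_x$ and $\nu_x$ have uniformly bounded second moments, and the covariances of $\nu_x$ are uniformly positive definite.*

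For example, a driftless additive model that fits held-command runs on a torus of joint angles is correct, whichever such policy produced the runs.

### 3.3 All remaining ambiguity is handedness

Let $K$ be regular, so that $\mathfrak g=\mathbb R^m$ carries the standard inner product. A *flip* is an orthogonal projection $P$ such that $\ker P$ is an ideal, $\mathfrak g/\ker P$ is semisimple or zero, and

$$\langle P[b,c],d\rangle=-\langle Pc,[b,d]\rangle\quad\text{for all }b,c,d.$$

A flip thus selects compact simple factors on which the code covariance is invariant under conjugation. The zero projection is always a flip.

A flip is determined by its kernel, which contains the radical of $\mathfrak g$. There are therefore at most $2^k$ flips, where $k$ counts the compact simple factors of $\mathfrak g$ modulo its radical.

**Theorem 3.5** (The complete list)**.** *Let $K$ be a regular exact fit to a connected system $H$. There is a unique flip $P$ such that, at every state,*

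$$D_cU=U\,P\operatorname{ad}_c\quad\text{for all }c,\qquad\text{where }\operatorname{ad}_c=[c,\cdot\,]. \tag{4}$$

*The pair $(K,P)$ determines $H$ up to one orthogonal change of commands, and $K$ identifies $H$ exactly when $P=0$. Conversely, if $S$ is simply connected of dimension $m$, $Y_0=0$ and $\nu$ is standard Gaussian, then every flip arises from some $H$.*

On $SO(3)$, the flip $P=I$ gives $U(x)=\operatorname{Ad}_x$. The model rotates about body axes, $x\mapsto x\exp(c)$, while the system rotates about spatial axes, $x\mapsto\exp(a)x$. This is the left–right example of Anonymous (2026). By Theorem 3.5, every regular failure is this example on a quotient.

Table 1: **Number of flips.** Each count bounds the number of compatible connected systems, up to relabeling. It is attained under the converse in Theorem 3.5.

| Algebra of the model | Flips |
|---|---|
| $\mathbb R^m$, $\mathfrak{se}(2)$, any solvable algebra | 1 |
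| $\mathfrak{sl}(n,\mathbb R)$, $\mathfrak{gl}(n,\mathbb R)$, affine motions | 1 |
| $\mathfrak{so}(3)$ or $\mathfrak{se}(3)$, anisotropic angular-velocity covariance | 1 |
| $\mathfrak{so}(3)$ or $\mathfrak{se}(3)$, isotropic angular-velocity covariance | 2 |
| $\mathfrak{so}(3)^k$, uncorrelated isotropic factors | $2^k$ |

**Corollary 3.6** (One trial suffices)**.** *In the setting of Theorem 3.5, execute a command whose code is $c$. Next hold a command whose code is $b$ for a fixed time $\tau>0$, and then re-execute the first command. Its new code is $\exp(-\tau P\operatorname{ad}_b)c$. For all $(b,c)$ outside a Lebesgue-null set, this observation determines $P$.*

## 4 What target-blind errors guarantee

Following Anonymous (2026), a check is *target-blind* if it never sees the outcome of a reused command. This section bounds reuse error by such checks, for models that fit and compose only approximately.

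**Candidates.** A *candidate* reproduces the mean velocity and reconstructs every observed velocity. Thus $Y_0=X_0$ and $Y_c=X_{Uc}$, where $U(x)$ is invertible but need not be orthogonal. We also require

$$[Y_b,Y_c]=Y_{C(b,c)}$$

for a bilinear map $C$ that may vary with the state. This is automatic when $m=\dim S$, and for the systems of Corollary 3.3.

**Three errors.** The encoder returns $c=U(x)^{-1}a$. Its covariance at $x$ is $G(x)^{-1}$, where $G=U^\top U$. Put $A_0=U^{-1}D_0U$ and $A_c=U^{-1}D_cU$. Along a run, the inferred code changes at the rate

$$\dot c=-A_0c-R(c,c),\qquad R(b,c)=\tfrac12(A_bc+A_cb).$$

The model and the persistence data therefore determine $G$, $A_0$ and $R$, although $U$ is unknown.

Fix a compactly supported evaluation law $w$ on $S$. Let $|\cdot|$ be the Euclidean norm of all entries of an array, and let $\|f\|^2=\mathbb E_w|f|^2$. For a reference Lie bracket on $\mathbb R^m$, the algebraic, persistence and whitening errors are

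$$\varepsilon_{\rm alg}=\|C-[\cdot,\cdot]\|,\qquad \varepsilon_{\rm per}=\big(\|A_0\|^2+\|R\|^2\big)^{1/2},\qquad \varepsilon_{\rm wh}=\|G-I\|.$$

**Reuse error.** A code inferred at $x$ and applied at $z$ executes the command $U(z)U(x)^{-1}a$. For independent $x,z\sim w$ and $a\sim\mu$, define

$$r_{\rm ind}=\mathbb E\,|U(z)U(x)^{-1}a-a|^2.$$

**Coverage constants.** We assume there are $\lambda>0$ and $\kappa<\infty$ such that, for all smooth scalar, vector and matrix functions $f$ respectively,

$$\lambda\operatorname{Var}_wf\le\sum_{i=0}^m\|D_if\|^2,\qquad \Big|\mathbb E_w\sum_{i=1}^mD_if_i\Big|\le\kappa\|f\|,\qquad \Big|\mathbb E_w\sum_{i,j=1}^mD_iD_jf_{ij}\Big|\le\kappa^2\|f\|. \tag{5}$$

The Poincaré constant $\lambda$ measures connectedness, and $\kappa$ measures the cost of integrating by parts. Both depend only on $K$ and $w$. If the fields span every tangent space, they exist for any smooth positive density on a compact $S$. They also exist for the density proportional to $(1-|x|^2)_+^4$ in a chart.

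**Theorem 4.1** (Additive consistency bounds reuse error)**.** *Take the zero bracket as the reference. Every candidate with $\frac12I\preceq G\preceq2I$ that satisfies Equation 5 obeys*

$$r_{\rm ind}\le\frac8\lambda\Big(\varepsilon_{\rm alg}^2+4\varepsilon_{\rm per}^2+4\sqrt m\,\kappa\,\varepsilon_{\rm per}+\kappa^2\varepsilon_{\rm wh}\Big). \tag{6}$$

*As the errors tend to zero, none of the orders $\varepsilon_{\rm alg}^2$, $\varepsilon_{\rm per}$ and $\varepsilon_{\rm wh}$ can be improved.*

The right side contains no unknown property of the environment. In particular, the true commands are not assumed to commute, and no bound on their derivatives is needed.

For general algebras we use *whitened* candidates, meaning $G=I$. Any candidate can be whitened from the data by replacing $Y_c$ with $Y_{G^{-1/2}c}$.

**Theorem 4.2** (Exactly when a target-blind bound exists)**.** *For a reference Lie bracket on Euclidean $\mathbb R^m$, the following are equivalent.*

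1. *Its only flip is zero.*
2. *There are $B,\alpha>0$, depending only on the bracket, with the following property. For every system, every whitened candidate and every $w$ satisfying Equation 5, if $\varepsilon=\varepsilon_{\rm alg}+(1+\kappa)\varepsilon_{\rm per}\le1$, then*
$$r_{\rm ind}\le B\varepsilon^\alpha/\lambda.$$

Theorems 3.5, 4.1 and 4.2 rest on one identity. For a candidate that is an exact fit, it reads

$$|T(b,c)|^2=\langle T(b,c),C(b,c)\rangle. \tag{7}$$

Hence $|T(b,c)|\le|C(b,c)|$. The meaning of a code can rotate no faster than the model's own actions fail to commute. For an inexact fit, the extra terms are controlled by the three errors after averaging.

## 5 Examples

### 5.1 The assumptions are needed

The first three examples use the translation model $Y_i=\partial_i$, with no drift and a standard Gaussian prior. Write $J_xv=x\times v$ on $\mathbb R^3$.

**Without persistence.** Every smooth map $U\colon\mathbb R^m\to O(m)$ gives a system with the same velocity law as this model.

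**With a state-dependent policy.** Take $U=I+J_x$ and $\mu_x=\mathcal N(0,UU^\top)$. The command $c+x\times c$ is constant along each line $x+tc$, so the runs agree, but the model is wrong. On $\mathbb R^3$ the command moments are unbounded. On a ball they are bounded, but the flows leave the ball. Neither requirement can therefore be dropped from Theorem 3.4(2).

**With non-affine dynamics.** On $\mathbb R^4$, obtain $a$ from the velocity $c$ by rotating $(c_3,c_4)$ through the angle $x_1c_2-x_2c_1$. This diffeomorphism preserves the Gaussian law at each state, and $a$ is constant along straight runs. The resulting system is nonlinear in $a$. It has the same runs as the translation model and different reuse outcomes.

**Without closure.** Let $\phi$ be any alternating three-form on $\mathbb R^m$, and define $\langle\phi_xv,d\rangle=\phi(x,v,d)$. With no drift, set

$$X_a=(I+\phi_x)^{-1}a,\qquad Y_c=(I-\phi_x)^{-1}c. \tag{8}$$

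A velocity $v$ has command $v+\phi_xv$ and code $v-\phi_xv$. These have equal norms and are constant along $x+tv$. With Gaussian laws the model is thus an exact fit, and $T=2\phi$ at the origin. Every three-form can occur.

### 5.2 Q&As

**Q: Does this contradict the lower bound for target-blind checks?**

**A:** No. That bound (Anonymous, 2026, Proposition 4.1) needs two systems that produce the same observations and disagree under reuse. Within our class of systems, small errors in Theorem 4.1 show that no such pair can disagree by much.

**Q: Does an additivity penalty select the right model among exact fits?**

**A:** No. At a given state, rotate the commands so that $U=I$. Then $[X_b,X_c]=Y_{C(b,c)-2T(b,c)}$ there, and Equation 7 gives $|C(b,c)-2T(b,c)|=|C(b,c)|$. Every exactly fitting candidate has the same additive error as the true system. This equality is what makes the model's error evidence about the environment.

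## 6 Related work

**Consistency in latent-action models.** Anonymous (2026) introduces the persistence and reuse protocols, the notion of a target-blind check, and the left–right example, all of which we adapt. Wen et al. (2026) show that differences of state features pass additivity checks regardless of temporal pairing. Jiang et al. (2026) show that latent coordinates can vary across contexts without changing the training objective. Theorem 4.1 names two further measurements under which additivity does certify reuse.

**Identifying latent actions.** Lachapelle (2025) and Schur (2026) identify finitely many actions by using continuity to keep a discrete matching constant. That argument does not apply to a matching with values in $O(m)$. Commutation is also the condition for coordinates in which actions are translations (*Action-coordinate world models*, 2026). Singer & Coifman (2008) use local covariance to recover coordinates in which the true process is isotropic. We assume no such coordinates.

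**Geometry.** Cartan & Schouten (1926) classify flat metric connections whose geodesics are the Riemannian ones; see Agricola & Friedrich (2010). The closest result to Theorem 3.5 is that of Reggiani (2013), who shows that a compact simple group with a bi-invariant metric has exactly two such connections. Theorem 3.5 allows every Lie algebra and every inner product, where runs generally are not Riemannian geodesics. Theorem 3.2 also allows fields that do not span the tangent space.

**Borrowed techniques.** Lemma A.2 is a version of the identity behind Korn's inequality and the theorem of Bochner (1946) on Killing fields. Neff & Münch (2008) bound the gradient of a rotation field on Euclidean space by its curl, which in our terms assumes a commuting true system. Finite-dimensionality arguments related to Lemma A.1 are known for symmetries of distributions (Kruglikov, 2011). Step 2 of Lemma A.3 goes back to Kostant (1965) in the complex case.

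## 7 Conclusion

For connected control-affine systems with state-independent commands, a closed exact fit is correct whenever its algebra has no compact simple quotient. For regular models, the only possible errors are choices between left and right, and one generic trial settles them.

**What to report.** For an additive continuous model, report the commutator error, the change of the code while a command is held, and the state-conditional code covariance. With the coverage constants, these bound the reuse error of a candidate. For a model with three-dimensional rotations, also report whether the angular covariance is isotropic.

**Limitations.** The results are population statements for deterministic, fully observed systems with known action dimension and known holding intervals. They do not align scenes that the dynamics never connect. The list of failures requires regularity. The quantitative bounds require exact velocity reconstruction and brackets within the action span, and the exponent in Theorem 4.2 is not explicit. We report no experiments.

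## REFERENCES

*Action-coordinate world models for precise control from offline data.* arXiv:2612.29612, 2026.

I. Agricola and T. Friedrich. A note on flat metric connections with antisymmetric torsion. *Differential Geometry and its Applications*, 28, 2010.

Anonymous. Consistency is not identification: What reuse reveals about latent actions. Submitted to ICLR 2027, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Bochner. Vector fields and Ricci curvature. *Bulletin of the AMS*, 52, 1946.

J. Bruce et al. Genie: Generative interactive environments. In *ICML*, 2024.

É. Cartan and J. A. Schouten. On Riemannian geometries admitting an absolute parallelism. *Proc. Akad. Wetensch. Amsterdam*, 29, 1926.

O. Gabber. The integrability of the characteristic variety. *American Journal of Mathematics*, 103, 1981.

S. Gao, S. Zhou, Y. Du, J. Zhang, and C. Gan. AdaWorld: Learning adaptable world models with latent actions. In *ICML*, 2025.

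Q. Garrido et al. Learning latent action world models in the wild. In *ICML*, 2026.

Y. Jiang, Y. Gu, I. W. Tsang, and M. Z. Shou. Olaf-World: Orienting latent actions for video world modeling. arXiv:2602.10104, 2026.

B. Kostant. Eigenvalues of a Laplacian and commutative Lie subalgebras. *Topology*, 3, 1965.

B. Kruglikov. Finite-dimensionality in Tanaka theory. *Annales de l'IHP, Analyse Non Linéaire*, 28, 2011.

S. Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337, 2025.

P. Neff and I. Münch. Curl bounds Grad on SO(3). *ESAIM: COCV*, 14, 2008.

S. Reggiani. A Berger-type theorem for metric connections with skew-symmetric torsion. *Journal of Geometry and Physics*, 65, 2013. arXiv:1111.5044.

D. Schmidt and M. Jiang. Learning to act without actions. In *ICLR*, 2024.

F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.

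A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Applied and Computational Harmonic Analysis*, 25, 2008.

Z. Tang et al. ALAM: Algebraically consistent latent action model for vision-language-action models. arXiv:2605.10819, 2026.

H. Wei et al. Learning additively compositional latent actions for embodied AI. arXiv:2604.03340, 2026.

D. Wen, R. Zhang, K. Yang, and K. Peng. Algebraic consistency alone does not certify temporal structure in latent action models. arXiv:2609.23478, 2026.

# A PROOFS

## A.1 Proposition 3.1

Suppose $K$ is an exact fit. Equal mean velocities give $Y_0=X_0$. Equal covariances give $\sum_iX_i\otimes X_i=\sum_iY_i\otimes Y_i$. By pointwise independence, $Y_c=X_{Uc}$ for a smooth orthogonal $U$. Equal velocity laws then say that $U(x)$ carries $\nu$ to $\mu$.

Work in a chart at $x$. Take $a=U(x)c$, so that both systems have the same velocity. The true acceleration is the derivative of $X_0+X_a$ along this velocity, with $a$ fixed. The model's acceleration is the derivative of $X_0+X_{Uc}$, with $c$ fixed. They differ by

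$$X_{(D_0U+D_cU)c}. \tag{9}$$

Equal joint laws make this polynomial in $c$ vanish on the support of $\nu$, and hence everywhere. Its linear and quadratic parts give Equation 3.

Conversely, Equation 3 keeps $Uc$ constant along the model's run with code $c$. That run is therefore the true run with command $U(x)c$, and the laws of runs agree.

Orthogonality of $U$ makes $T$ skew in its last two arguments, and Equation 3 makes it skew in the first two. Identification means that $U$ is constant, which implies $T=0$. If $T=0$, then every $Y_i$, and hence every $X_i$, annihilates $U$, including the drift. Connectedness makes $U$ constant. □

## A.2 A vanishing lemma

We use the following theorem of Gabber (1981). Let $\mathfrak g$ be a finite-dimensional Lie algebra in characteristic zero. Let $F$ be a $\mathfrak g$-module generated by a finite-dimensional subspace $F_0$, and put $F_{k+1}=F_k+\mathfrak gF_k$. Then $\operatorname{gr}F=\bigoplus_kF_k/F_{k-1}$, with $F_{-1}=0$, is a module over $\operatorname{Sym}\mathfrak g$. Gabber's theorem says that the radical of its annihilator is closed under the Poisson bracket. On $\mathfrak g\subset\operatorname{Sym}\mathfrak g$, this bracket is the Lie bracket.

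**Lemma A.1.** *Let vector fields $Z_1,\dots,Z_n$ generate a finite-dimensional Lie algebra $\mathfrak g$ with no compact simple quotient. Let smooth maps $u_1,\dots,u_n\colon S\to\mathbb R^m$ satisfy*

$$Z_iu_j+Z_ju_i=0\quad\text{for all }i,j.$$

*Suppose that (a) $\sum_j|u_j|^2$ is constant, or that (b) it is bounded and each $Z_i$ has a complete flow. Then $Z_iu_j=0$ for all $i,j$.*

*Proof.* Let $F_0$ be the span of the coordinate functions $u_j^p$, and let $F\subset C^\infty(S)$ be the $\mathfrak g$-module they generate.

*Step 1: $F$ is finite-dimensional.* The $Z_i$ commute on $\operatorname{gr}F$, and $Z_iu_i^p=0$. Thus, in $\operatorname{gr}F$,

$$Z_i^2u_j^p=-Z_iZ_ju_i^p=-Z_jZ_iu_i^p=0.$$

The $u_j^p$ generate $\operatorname{gr}F$, so each $Z_i$ lies in the radical of the annihilator. By Gabber's theorem, all of $\mathfrak g$ does. A power of every basis element of $\mathfrak g$ therefore annihilates the finitely generated module $\operatorname{gr}F$. Hence $\dim F=\dim\operatorname{gr}F<\infty$.

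*Step 2: the action on $F$ is bounded.* Let $\Gamma\subset GL(F)$ be the group generated by the operators $e^{tZ_i}$, and let $\varphi_i^t$ be the flow of $Z_i$. For $f\in F$, the function $\tau\mapsto(e^{(t-\tau)Z_i}f)(\varphi_i^\tau x)$ has zero derivative. Hence $(e^{tZ_i}f)(x)=f(\varphi_i^tx)$ whenever the flow exists.

Fix $x$ and a word $\gamma=e^{t_1Z_{i_1}}\cdots e^{t_kZ_{i_k}}$, and put

$$N(t_1,\dots,t_k)=\sum_{j,p}(\gamma u_j^p)(x)^2.$$

Whenever the corresponding flows exist, $N$ equals $\sum_j|u_j|^2$ at their endpoint. In case (b), this bounds $N$. In case (a), $N$ is analytic on $\mathbb R^k$ and constant near zero, so it is constant everywhere. In both cases the bound is independent of $x$ and $\gamma$.

Finitely many point evaluations define a norm on $F$, so each $u_j^p$ has a bounded $\Gamma$-orbit. The vectors with bounded orbits form a $\Gamma$-invariant subspace. This subspace is invariant under each $Z_i$ and contains $F_0$, so it is $F$. Thus $\Gamma$ has compact closure and preserves an inner product on $F$. For this inner product the $Z_i$, and hence all elements of $\mathfrak g$, are skew-adjoint.

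*Step 3: the derivatives vanish.* A subalgebra of $\mathfrak{so}(F)$ is the direct sum of its center and compact simple ideals. By hypothesis, the image of $\mathfrak g$ is therefore abelian. In the invariant inner product,

$$\langle Z_iu_j^p,Z_iu_j^p\rangle=-\langle Z_iu_j^p,Z_ju_i^p\rangle=\langle u_j^p,Z_iZ_ju_i^p\rangle=\langle u_j^p,Z_jZ_iu_i^p\rangle=0.\qquad\square$$

## A.3 Sufficiency in Theorem 3.2, Corollary 3.3 and Theorem 3.4

*Theorem 3.2, (1) implies (2).* Put $u_i=Ue_i$. Polarizing Equation 3 gives $D_iu_j+D_ju_i=0$, and $\sum_i|u_i|^2=m$. Lemma A.1(a) gives $T=0$, so Proposition 3.1 applies. The converse is proved in Appendix A.6. □

*Corollary 3.3.* Exact fit is symmetric in $H$ and $K$. The same argument with their roles exchanged shows that $X_0,\dots,X_m$ annihilate $U^{-1}$, which is therefore constant. For the mechanical system, the fields $X_a=(0,B(q)a)$ commute, because they depend only on $q$ and move only $\dot q$. □

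*Theorem 3.4.* At each state, the two $m$-dimensional affine spaces of velocities share a relatively open set, so they coincide. Hence $Y_0+Y_c=X_0+X_{Uc+s}$ for smooth maps $U\colon S\to GL(m)$ and $s\colon S\to\mathbb R^m$. Comparing accelerations as in Equation 9 gives

$$(D_0+D_c)(Uc+s)=0$$

on an open set of codes, and hence for all codes. With $u_0=s$ and $u_i=Ue_i$, its coefficients give $D_iu_j+D_ju_i=0$ for $0\le i,j\le m$.

Under the first condition, the flows are complete and the $u_i$ are bounded by compactness. Under the second, boundedness follows from

$$U\operatorname{Cov}(\nu_x)U^\top=\operatorname{Cov}(\mu_x),\qquad s=\mathbb E_{\mu_x}a-U\,\mathbb E_{\nu_x}c.$$

Lemma A.1(b) and connectedness make $U$ and $s$ constant. □

## A.4 The commutator identity

**Lemma A.2.** *For any candidate and fixed $b,c\in\mathbb R^m$, the maps $u_b=Ub$ and $u_c=Uc$ satisfy*

$$\begin{aligned}\langle D_bu_c,D_cu_b\rangle={}&\langle D_bu_b,D_cu_c\rangle-\langle u_c,D_{C(b,c)}u_b\rangle+D_bD_c\langle Gb,c\rangle\\&-D_b\langle u_b,D_cu_c\rangle-D_c\langle u_c,D_bu_b\rangle.\end{aligned} \tag{10}$$

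*Proof.* The product rule and $[D_b,D_c]=D_{C(b,c)}$ give

$$D_b\langle u_c,D_cu_b\rangle-D_c\langle u_c,D_bu_b\rangle=\langle D_bu_c,D_cu_b\rangle-\langle D_cu_c,D_bu_b\rangle+\langle u_c,D_{C(b,c)}u_b\rangle.$$

Now substitute $\langle u_c,D_cu_b\rangle=D_c\langle Gb,c\rangle-\langle u_b,D_cu_c\rangle$. □

For an exact fit, $G=I$ and $D_bu_c=UT(b,c)$, with $T$ alternating. Equation 10 becomes $-|T(b,c)|^2=-T(C(b,c),b,c)$, which is Equation 7.

## A.5 Solving the three-form equation

We allow the three-form to be random, because Theorem 4.2 controls only averages over states.

**Lemma A.3.** *Let $\mathfrak g$ be a finite-dimensional real Lie algebra with an inner product. Let $T$ be a random alternating three-form with finite second moments, and define $T(b,c)$ by $\langle T(b,c),d\rangle=T(b,c,d)$. Suppose*

$$\mathbb E|T(b,c)|^2=\mathbb E\,T(b,c,[b,c])\quad\text{for all }b,c. \tag{11}$$

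*(i) If $T$ is deterministic, then $T(b,c)=P[b,c]$ for a flip $P$.*

*(ii) If zero is the only flip, then $T=0$ almost surely.*

*Proof.* Statements about $T$ below hold almost surely. By Equation 11, $T(b,c)=0$ whenever $[b,c]=0$.

*Step 1: removing the radical.* Let $\mathfrak a$ be an abelian ideal. Then $T$ vanishes when two of its arguments lie in $\mathfrak a$. For $n\in\mathfrak a$ and any $b$, we have $[b,n]\in\mathfrak a$, so

$$\mathbb E|T(b,n)|^2=\mathbb E\,T(b,n,[b,n])=0.$$

Thus $T$ descends to $\mathfrak g/\mathfrak a$. It satisfies Equation 11 there, with the inner product of $\mathfrak a^\perp$. Repeating until no nonzero abelian ideal remains, we reach $\mathfrak s=\mathfrak g/\mathfrak r$, where $\mathfrak r$ is the radical. If $\mathfrak s=0$, then $T=0$ and we are done. Otherwise $\mathfrak s$ is semisimple.

*Step 2: $T$ factors through the bracket.* Let $W\subset\Lambda^2\mathfrak s$ be spanned by the $b\wedge c$ with $[b,c]=0$. We show that $W$ is the kernel of the bracket map $\Lambda^2\mathfrak s\to\mathfrak s$.

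The space $W$ is invariant under automorphisms, so it is a submodule. It contains $\Lambda^2\mathfrak h$ for a Cartan subalgebra $\mathfrak h$. Complexify these spaces and choose root vectors $e_\alpha$.

- Take $h,h'\in\mathfrak h$ with $\alpha(h)=0$ and $\alpha(h')=1$. Applying $e_\alpha$ to $h\wedge h'$ shows that $h\wedge e_\alpha\in W$.
- For a root $\beta\ne\pm\alpha$, take $h$ with $\alpha(h)=0$ and $\beta(h)=1$. Applying $e_\beta$ to $h\wedge e_\alpha$ gives $e_\beta\wedge e_\alpha\equiv h\wedge[e_\beta,e_\alpha]$ modulo $W$.

Hence every nonzero weight of $\Lambda^2\mathfrak s/W$ is a root and has multiplicity at most one. The bracket maps this quotient onto $\mathfrak s$, so its kernel has only the zero weight and is a trivial module. Invariant bilinear forms on a semisimple algebra are symmetric, so $\Lambda^2\mathfrak s$ contains no trivial submodule. By complete reducibility, the kernel is zero.

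Returning to the real algebra, $T$ vanishes on $W$. Thus $T(b,c)=L[b,c]$ for a random linear map $L$ on $\mathfrak s$.

*Step 3: $L$ defines an invariant symmetric form.* Put $\ell(v,d)=\langle Lv,d\rangle$. Since $T$ is alternating,

$$\ell([[b,c],d],e)=T([b,c],d,e)=\ell([d,e],[b,c]).$$

This four-tensor is skew in $(b,c)$ and in $(d,e)$. By the Jacobi identity, its cyclic sum over $b,c,d$ vanishes. As for any algebraic curvature tensor, it is therefore symmetric under exchanging the two pairs. Brackets span $\mathfrak s$, so $\ell$ is symmetric. Skewness of $T$ now gives the invariance $\ell([b,c],d)=-\ell(c,[b,d])$.

*Step 4: $\mathbb EL^2=\mathbb EL$.* By Equation 11, the quadratic polynomial $v\mapsto\langle\mathbb E(L^2-L)v,v\rangle$ vanishes on all brackets. This identity extends to brackets in the complexification.

There, let $h\in\mathfrak h$ be regular and let $e$ be the sum of the simple root vectors. The differential of the bracket at $(h,e)$ has image $[h,\mathfrak s]+[e,\mathfrak s]$. Its orthogonal complement under the Killing form is the common centralizer of $h$ and $e$, which is zero. The brackets thus contain an open set, and the polynomial vanishes identically.

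Identify $\mathfrak s$ with $\mathfrak r^\perp$, and extend $L$ by zero on $\mathfrak r$. If $T$ is deterministic, $L$ is an orthogonal projection. Its kernel is the kernel of an invariant form, so it is an ideal, and it contains $\mathfrak r$. Hence $L$ is a flip, proving (i).

*Step 5: the random case.* Suppose $T$ is not almost surely zero. Then $\bar L=\mathbb EL=\mathbb EL^2$ defines a nonzero positive semidefinite invariant form. Its kernel $\mathfrak n$ is an ideal containing $\mathfrak r$. The map $L$ vanishes on $\mathfrak n$, because $\mathbb E|Lv|^2=\langle\bar Lv,v\rangle$.

The semisimple quotient $\mathfrak g/\mathfrak n$ has a positive definite invariant form, so it is a sum of compact simple ideals $\mathfrak s_j$. Let $B_j$ be the self-adjoint operator on $\mathfrak g$ that represents the pullback of minus the Killing form of $\mathfrak s_j$. Invariance gives $L=\sum_jf_jB_j$, for random scalars with $\mathbb Ef_j>0$.

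If the images of $v$ and $v'$ lie in $\mathfrak s_1$, then $Lv=f_1B_1v$, and Step 4 gives

$$\mathbb E f_1^2\,\langle B_1v,B_1v'\rangle=\mathbb Ef_1\,\langle B_1v,v'\rangle.$$

Both sides depend only on the $\mathfrak s_1$-components, so the equality holds for all $v,v'$. Hence $P=(\mathbb Ef_1^2/\mathbb Ef_1)B_1$ satisfies $P^2=P$. It is a nonzero flip, proving (ii). □

## A.6 Theorem 3.5, Corollary 3.6 and necessity in Theorem 3.2

*Theorem 3.5.* By Equation 7 and Lemma A.3(i), at each state $T=P[\cdot,\cdot]$ for some flip $P$. Since $\mathfrak g/\ker P$ is semisimple, the vectors $P[b,c]$ span the range of $P$. Thus $T$ determines $P$. There are finitely many flips and $T$ is continuous on the connected manifold $S$, so $P$ is constant. This proves Equation 4, and Proposition 3.1 shows that identification is equivalent to $P=0$.

If the dictionaries $U$ and $U'$ of two systems have the same flip, then $D_0,\dots,D_m$ annihilate $U'U^{-1}$. This matrix is therefore constant.

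For the converse, fix a flip and put $\omega_c=P\operatorname{ad}_c$, which is skew by definition. Since $\ker P$ is an ideal, $P\operatorname{ad}_bP=P\operatorname{ad}_b$. Hence $[\omega_b,\omega_c]=\omega_{[b,c]}$. The one-form $\omega(Y_c)=\omega_c$ therefore satisfies the Maurer–Cartan equation. On simply connected $S$, it equals $U^{-1}dU$ for a smooth map $U\colon S\to SO(m)$.

Define $X_0=0$, $X_a=Y_{U^{-1}a}$ and $\mu=\nu$. This system is connected because its fields span every tangent space. Equation 3 holds because $[c,c]=0$, so $K$ is an exact fit. □

*Corollary 3.6.* Each code stays constant while its command is held. Suppose the intervening command takes $y$ to $z$. Equations 3 and 4 give $U(z)=U(y)\exp(\tau P\operatorname{ad}_b)$. The first command is $U(y)c$, so its code at $z$ is $\exp(-\tau P\operatorname{ad}_b)c$.

For distinct flips, these analytic functions of $(b,c)$ have different bilinear terms. They therefore agree only on a null set, and there are finitely many pairs of flips. □

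*Theorem 3.2, (2) implies (1).* Suppose $q\colon\mathfrak g\to\mathfrak s$ is a compact simple quotient. Choose a linear complement of $\ker q$. Choose an inner product that makes this complement orthogonal to $\ker q$ and isometric, under $q$, to $\mathfrak s$ with minus its Killing form. Projection onto the complement is a nonzero flip.

On the simply connected group of $\mathfrak g$, let the $Y_i$ be the left-invariant fields of an orthonormal basis. The converse in Theorem 3.5 gives a connected system that this model fits exactly but does not identify. □

## A.7 Proofs of the reuse bounds

Write $|DU|^2=\sum_{i,j=1}^m|D_iu_j|^2$. If $G\succeq\frac12I$, the operator norm of $U^{-1}$ is at most $\sqrt2$. Since $\mu$ has identity covariance, Equation 5 gives

$$r_{\rm ind}\le2\,\mathbb E|U(z)-U(x)|^2\le\frac4\lambda\big(\|DU\|^2+\|D_0U\|^2\big). \tag{12}$$

*Proof of Theorem 4.1.* We have $D_iu_j+D_ju_i=2UR(e_i,e_j)$, and hence

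$$|DU|^2=2|UR|^2-\sum_{i,j}\langle D_iu_j,D_ju_i\rangle.$$

Put $\rho=\sum_iR(e_i,e_i)$, so that $|\rho|\le\sqrt m\,|R|$. Summing Equation 10 over $(b,c)=(e_i,e_j)$ gives

$$|DU|^2=2|UR|^2-|U\rho|^2+\sum_{i,j}\langle u_j,D_{C(e_i,e_j)}u_i\rangle-\sum_{i,j}D_iD_j(G-I)_{ij}+2\sum_iD_i(G\rho)_i.$$

The third term equals $\sum_{i,k}\langle\sum_jC_{ij}^ku_j,D_ku_i\rangle$. Since $G\preceq2I$, it is at most $\sqrt2\,|C||DU|\le|C|^2+\frac12|DU|^2$. Also $|UR|^2\le2|R|^2$ and $|G\rho|\le2\sqrt m\,|R|$. Averaging and applying Equation 5 yields

$$\|DU\|^2\le2\|C\|^2+8\|R\|^2+8\sqrt m\,\kappa\|R\|+2\kappa^2\varepsilon_{\rm wh}. \tag{13}$$

Finally, $\|D_0U\|^2\le2\|A_0\|^2$. Substituting into Equation 12 gives Equation 6.

*Optimality.* Work on $\mathbb R^3$, with no drift, Gaussian commands and $w\propto(1-|x|^2)_+^4$. Let $t\to0$ in the following examples.

| Construction | $\varepsilon_{\rm alg}$ | $\varepsilon_{\rm per}$ | $\varepsilon_{\rm wh}$ |
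|---|---|---|---|
| Equation 8 with $\phi_x=\frac t2J_x$ | $O(t)$ | $0$ | $0$ |
| $Y_i=\partial_i$, $U=\exp(tJ_x)$ | $0$ | $O(t^2)$ | $0$ |
| $Y_i=\partial_i$, $U=I+tJ_x$ | $0$ | $0$ | $O(t^2)$ |

The first row is an exact fit with $Y_i=\partial_i+O(t)$. In the second, $A_c=tJ_c+O(t^2)$ and $J_cc=0$. In the third, $(D_cU)c=0$ and $G=I-t^2J_x^2$.

In every row, $\kappa$ and $\lambda$ can be chosen independently of small $t$, and $U(z)U(x)^{-1}=I+tJ_{z-x}+O(t^2)$. Thus $r_{\rm ind}$ has order $t^2$, and no exponent can be raised. □

*Proof of Theorem 4.2.* Suppose there is a nonzero flip. Theorem 3.5 gives an exact regular fit on the simply connected group, with $U$ nonconstant on every open set. For $w\propto(1-|x|^2)_+^4$ in a chart, $\varepsilon=0$ and $r_{\rm ind}>0$. Hence (2) implies (1).

Now assume (1). All constants below depend only on the bracket. Equation 13 holds for any $C$. Since $\varepsilon\le1$, it gives $\|A\|^2=\|DU\|^2\le B_1$, where $A(b,c,d)=\langle A_bc,d\rangle$.

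Because $G=I$, the tensor $A$ is skew in its last two arguments. On such tensors, the kernel of the linear map $A\mapsto R$ is the space of alternating three-forms. The orthogonal projection $T$ of $A$ onto this space therefore satisfies $|A-T|=O(|R|)$. Also $|R|\le|A|$ and $|T|\le|A|$. For unit vectors $b,c$, Equation 10 gives

$$\begin{aligned}|T(b,c)|^2-T(b,c,[b,c])={}&D_b\langle b,R(c,c)\rangle+D_c\langle c,R(b,b)\rangle\\&+O\big((|R|+|C-[\cdot,\cdot]|)(1+|A|)\big).\end{aligned}$$

Averaging, and using Equation 5 and the Cauchy–Schwarz inequality, we obtain

$$\delta:=\max_{|b|=|c|=1}\Big|\mathbb E_w|T(b,c)|^2-\mathbb E_wT(b,c,[b,c])\Big|=O(\varepsilon).$$

The number $\delta$ is a continuous semialgebraic function of the moments $\bar T=\mathbb E_wT$ and $Q=\mathbb E_w\,T\otimes T$. These lie in the compact semialgebraic set

$$\{(\bar T,Q):Q\succeq\bar T\otimes\bar T,\ \operatorname{tr}Q\le B_1\}.$$

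Every point of this set is the moment pair of a Gaussian random three-form. By Lemma A.3(ii), $\operatorname{tr}Q$ vanishes wherever $\delta$ does.

We now use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le B_2|f|$ for some positive integer $N$ and constant $B_2$. Hence $\operatorname{tr}Q=O(\varepsilon^\alpha)$ with $\alpha=1/N$. Therefore

$$\|DU\|^2+\|D_0U\|^2=\operatorname{tr}Q+\|A-T\|^2+\|A_0\|^2=O(\varepsilon^\alpha),$$

and Equation 12 gives (2). □

# B ADDITIONAL THEORY

For driftless systems, the exact-fit results also follow from two-transition data at a fixed frame rate, as in Anonymous (2026).

**Proposition B.1** (Three frames suffice)**.** *Let $X_0=Y_0=0$, and let all $X_a$ and $Y_c$ have complete flows, with time-one maps $h_a$ and $k_c$. Suppose $\mu$ and $\nu$ have compact convex supports $\mathcal A$ and $\mathcal B$ with zero in their interiors. For each $x$, suppose that $c\mapsto k_c(x)$ is injective on a neighborhood of $\mathcal B$, and that $(h_ax,h_a^2x)$ and $(k_cx,k_c^2x)$ have the same law. Then $K$ is an exact fit.*

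*Proof.* Fix $x$. The two laws have the same compact support. Each $a\in\mathcal A$ therefore has a unique code $\sigma(a)\in\mathcal B$ that gives the same two frames. The map $\sigma$ is continuous, fixes zero and carries $\mu$ to $\nu$. It is smooth near zero, because $c\mapsto k_c(x)$ is an immersion there.

Its derivative $L$ at zero satisfies $X_a(x)=Y_{La}(x)$. Hence $L$ is invertible and depends smoothly on $x$. Put $U=L^{-1}$.

In a chart, $h_{ta}^2x-2h_{ta}x+x$ equals $t^2$ times the true acceleration for $a$, up to $O(t^3)$. Since $\sigma(ta)=tLa+O(t^2)$, the same expression equals $t^2$ times the model's acceleration for $La$, up to $O(t^3)$. Equation 9 gives $(D_cU)c=0$ at every state. The runs therefore coincide, and $h_ax=k_{La}x$ for all $a$.

For $a\in\mathcal A$, the set of $t\in[0,1]$ with $\sigma(ta)=tLa$ contains zero and is closed. It is open by injectivity on a neighborhood of $\mathcal B$. Hence $\sigma=L$ on $\mathcal A$, and $U(x)$ carries $\nu$ to $\mu$. Both laws have identity covariance, so $U(x)$ is orthogonal and Proposition 3.1 applies. □
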